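\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\PD}{\mathbb S_{++}^d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Op}{\mathrm O_{\Prob}}
\newcommand{\dto}{\Rightarrow}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Design Ancillarity and a Converse\\to the Lai--Wei Theorem}
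\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lai--Wei theorem gives a Gaussian limit for least squares under adaptive designs with a stable Gram matrix. Which other designs have such a limit? We answer this question in fixed dimension, for designs whose Gram matrix has a deterministic order of magnitude, when the limit is required under every local alternative. A studentized statistic is asymptotically standard normal if and only if displacing the parameter by any fixed multiple of its random standard error preserves Lebesgue measure in the limit. This condition involves only the law of the design, and we solve it in the main cases. With one parameter, it says that the observed information is asymptotically ancillary. For a multi-armed bandit, joint normality of the arm means is equivalent to the vanishing of certain mixed differences of the laws of the counts, while normality for all linear targets is equivalent to ancillarity of the whole allocation. The latter equivalence fails for linear bandits in dimension three. For a class of index policies containing UCB and MOSS, with Gaussian rewards, the condition reduces to stability. The proofs rest on two facts: (i) the moment generating function of a studentized statistic is a Radon transform of the law of the design; and (ii) this transform can be inverted away from frequency zero.
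\end{abstract}

\section{Introduction}

Consider an experimenter who chooses each regressor after seeing the earlier responses, as a bandit algorithm does, and who then reports the textbook least-squares confidence intervals. These intervals treat the Gram matrix as if it had been fixed in advance. Since it was not, the studentized error can have a non-Gaussian limit and the intervals can undercover \citep{deshpande,zjm}.

The standard guarantee is the theorem of Lai and Wei \citep{laiwei}. If the Gram matrix is stable, meaning that it is asymptotically equivalent to a deterministic matrix, then the usual Gaussian limit holds. Much of the recent theory of inference from bandit data proceeds by verifying this condition \citep{kalvit,kz,hkz} or by changing the algorithm until it holds \citep{yan,halder}.

Much less is known in the other direction. Praharaj and Khamaru \citep{pk} ask whether stability is in some sense necessary for a central limit theorem. Chen and Lu \citep{chenlu} prove that many algorithms are unstable, and note that this rules out the available proofs of normality without disproving normality itself. Stability cannot be necessary without qualification, because some unstable designs do have Gaussian limits \citep{bhr,hallheyde,fan}. To our knowledge, no condition on a general design is known to be both necessary and sufficient. This leaves two questions:
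\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.2em]
\item \emph{Characterization:} Which property of the law of the Gram matrix is equivalent to the Gaussian limit?
\item \emph{Adaptivity:} How may a design respond to the unknown parameter while keeping this property, and when does the property reduce to stability?
\end{enumerate}

\subsection{Model and statistics}\label{sec:model}

Fix a dimension $d$. For each horizon $T$, we observe
\[
 y_t=x_t^\top\theta_T+\eps_t,\qquad t=1,\ldots,T.
\]
The regressor $x_t\in\R^d$ is $\cF_{t-1}$-measurable and $\eps_t$ is $\cF_t$-measurable. The filtration may contain contexts, randomization and other observations. Setting $x_t=0$ allows early stopping. Under the baseline law $\Prob_{T,0}$, for a fixed $\kappa>0$,
\[
 \E[\eps_t\mid\cF_{t-1}]=0,\qquad \E[\eps_t^2\mid\cF_{t-1}]=1,\qquad \E[e^{\kappa|\eps_t|}\mid\cF_{t-1}]\le2 .
\]
Let $M_T$ be a deterministic symmetric positive definite matrix, and write
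\[
 w_t=M_T^{-1}x_t,\qquad J_T=\sum_{t=1}^Tw_tw_t^\top,\qquad S_T=\sum_{t=1}^Tw_t\eps_t .
\]
We assume $\max_t|w_t|\le\delta_T$ for a deterministic sequence $\delta_T\to0$.

For $h\in\R^d$, the local alternative $\Prob_{T,h}$ uses the same policy with parameter $\theta=\theta_T+M_T^{-1}h$. To define it, let $\psi_t(\lambda)=\log\E[e^{\lambda\eps_t}\mid\cF_{t-1}]$ and, for large $T$, set
\begin{equation}\label{eq:tilt}
 \frac{d\Prob_{T,h}}{d\Prob_{T,0}}=\prod_{t=1}^T e^{\lambda_t\eps_t-\psi_t(\lambda_t)},\qquad\text{where }\psi_t'(\lambda_t)=w_t^\top h .
\end{equation}
For Gaussian noise this is the ordinary shift of the mean. For Bernoulli responses it changes the success probabilities. Our only further assumption on the design is that
\begin{equation}\label{eq:tight}
 \|J_T\|+\|J_T^{-1}\|=\Op(1)\quad\text{under }\Prob_{T,h},\text{ for every }h\in\R^d,
\end{equation}
where $\|J_T^{-1}\|=\infty$ if $J_T$ is singular. Thus $M_T$ gives the order of magnitude of the Gram matrix, but $J_T$ may remain random and may depend on the responses in any way. We assume \eqref{eq:tight} throughout, and set functions of $J_T$ to zero when $J_T$ is singular.

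The least-squares estimator satisfies $M_T(\hat\theta-\theta)=J_T^{-1}(S_T-J_Th)$. Let $\PD$ be the set of positive definite matrices. A \emph{studentization} is a continuous map $A:\PD\to\R^{d\times r}$ with $A(J)^\top JA(J)=I_r$. It defines the statistic
\[
 Z_T^A(h)=A(J_T)^\top(S_T-J_Th).
\]
The choices $A(J)=J^{-1/2}$ and $A(J)=J^{-1}u/\sqrt{u^\top J^{-1}u}$, for $u\ne0$, give
\[
 Z_T(h)=J_T^{1/2}M_T(\hat\theta-\theta),\qquad
 W_T(u,h)=\frac{u^\top M_T(\hat\theta-\theta)}{\sqrt{u^\top J_T^{-1}u}} .
\]
The first is the standardized error vector. The second is the Wald statistic for the linear target $(M_Tu)^\top\theta$. Replacing the known noise variance by a consistent estimate changes none of the limits below.

A \emph{$d$-armed design} is one in which $x_t$ is the $k$th basis vector when arm $k$ is pulled, each arm's rewards are scaled to unit variance, and $M_T=\diag(\sqrt{m_{1,T}},\ldots,\sqrt{m_{d,T}})$. If $N_k$ is the final count of arm $k$, then
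\[
 J_T=\diag(\tau_{1,T},\ldots,\tau_{d,T}),\qquad \tau_{k,T}=N_k/m_{k,T},
\]
and the coordinates $Z_{k,T}(h)$ are the studentized sample means. Additional arms whose means are not of interest can be included by setting $x_t=0$ when they are pulled. In particular, the case $d=1$ covers one arm of any bandit algorithm.

\subsection{Overview of the results}

We compare the following three properties.

\begin{definition}
A statistic $Z_T^A$ is \emph{valid} if $Z_T^A(h)\dto N(0,I_r)$ under $\Prob_{T,h}$ for every fixed $h$. A function $U_T$ of the design is \emph{ancillary} if $\E_{T,h}f(U_T)-\E_{T,0}f(U_T)\to0$ for every $h$ and every bounded continuous $f$. The design is \emph{stable} if $J_T-\bar J_T\to0$ in $\Prob_{T,0}$-probability for some deterministic $\bar J_T$.
\end{definition}

Validity requires the Gaussian approximation at all parameters within a bounded number of standard errors of $\theta_T$. This is needed for coverage to be uniform in the parameter.

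\paragraph{The general criterion.}
Theorem~\ref{thm:volume} shows that $Z_T^A$ is valid if and only if, in the limit, the random map
\[
 h\longmapsto h+A(J)v,\qquad J\text{ drawn from its law under }h,
\]
preserves Lebesgue measure for every $v\in\R^r$. For $d=1$, Theorem~\ref{thm:scalar} shows that this happens if and only if $J_T$ is ancillary. Thus the effects of adaptivity can never cancel at all local parameters. If the two-sided intervals have bounded expected length on the local scale, they cannot even be conservative everywhere unless $J_T$ is ancillary.

\paragraph{Several parameters.}
For a $d$-armed design, the answer depends on the statistic. One studentized mean is valid exactly when the limiting law of that arm's count is free of that arm's own mean. Joint validity requires a mixed difference to vanish for each set of arms (Theorem~\ref{thm:joint}). With a fixed budget, all linear targets are valid exactly when the whole allocation is ancillary (Theorem~\ref{thm:targets}). We also characterize the designs that respond only to one target and keep its Wald statistic valid (Theorem~\ref{thm:single}).

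\paragraph{The role of stability.}
The three conditions on the counts are distinct, and each is strictly weaker than stability. For UCB-type policies with Gaussian rewards of equal variance, however, an arm's studentized mean is valid if and only if its count is stable (Theorem~\ref{thm:ucb}). Under \eqref{eq:tight}, this gives a positive answer to the question of \citep{pk} for these policies.

\subsection{Related work}

\paragraph{Sufficient conditions.}
Gaussian limits under asymptotically deterministic sample sizes go back to Anscombe \citep{anscombe}, and the regression version is due to Lai and Wei \citep{laiwei}. Mixing arguments allow normalized sample sizes that converge in probability to a random variable \citep{bhr,hallheyde}. Shen et al.\ \citep{shen} require stability only in the direction of the target. Other methods change the estimator \citep{deshpande,hadad}, whereas we keep ordinary least squares.

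\paragraph{Results for particular policies.}
Non-Gaussian limits have been derived for batched algorithms \citep{zjm} and Thompson sampling \citep{han}. The closest result is that of Fan et al.\ \citep{fan}, for a two-armed variance-aware UCB policy. They obtain a Gaussian limit for an unstable arm by approximating its count with one that is independent of that arm's rewards. They also show, for their policy and without local alternatives, that normality uniformly over linear targets is equivalent to stability. We adapt two of their techniques. One is to detect failure through the mean of a linear target, which we use in Theorem~\ref{thm:targets}. The other is to compare two runs of an index policy at their last pulls, which we use in Theorem~\ref{thm:ucb}; see also the comparison principle in \citep{hkz}.

\paragraph{Limit experiments.}
Our limits are locally asymptotically quadratic experiments \citep{lecam,jeganathan}; see \citep{hirano} for limit experiments for batched bandits. It is classical that the information is ancillary in such an experiment exactly when the score is centered normal \emph{conditionally} on the information. Our converse starts from the \emph{marginal} law of a studentized statistic. Averaging sampling distributions over the parameter is the idea behind Woodroofe's very weak expansions \citep{woodroofe}, and we use an exact identity of this kind. The inversion step adapts the Fourier slice theorem of tomography \citep{natterer}. The argument for conservative intervals is in the spirit of Blyth's method \citep{blyth}.

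\paragraph{Notation.}
Limits are as $T\to\infty$. We write $|\cdot|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $v\circ\sigma$ for a coordinatewise product. For $B\subseteq\{1,\ldots,d\}$, let $\tau_B=(\tau_k)_{k\in B}$, and let $s^B\in\R^d$ equal $s$ on $B$ and zero elsewhere.

\paragraph{Organization.}
Section~\ref{sec:criterion} gives the general criterion and solves it for one parameter. Section~\ref{sec:several} treats several parameters, and Section~\ref{sec:stability} compares the resulting conditions with stability. Section~\ref{sec:discussion} describes what remains open. The proofs are in the appendices.

\section{The volume criterion}\label{sec:criterion}

\subsection{Limit designs}

We first pass to subsequential limits. A \emph{quadratic experiment} is a family $(\Prob_h)_{h\in\R^d}$ of probability laws for a pair $(S,J)\in\R^d\times\PD$ such that
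\begin{equation}\label{eq:L}
 \frac{d\Prob_h}{d\Prob_0}=L(h):=\exp\bigl(h^\top S-\tfrac12h^\top Jh\bigr).
\end{equation}

\begin{proposition}\label{prop:limit}
Every subsequence of horizons has a further subsequence and a quadratic experiment such that, for every $h$, the law of $(S_T,J_T)$ under $\Prob_{T,h}$ converges weakly to $\Prob_h$.
\end{proposition}

This is a form of Le Cam's third lemma, and Appendix~\ref{app:limit} gives a proof. We call such an experiment a \emph{limit experiment}. If $Q_h$ is the law of $J$ under $\Prob_h$, we call $(Q_h)_{h\in\R^d}$ a \emph{limit design}. The limit designs are precisely the subsequential limits of the laws of $J_T$, so they can be found without studying the estimator. We drop the subscript $T$ for statistics in a limit experiment.

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:volume}
The statistic $Z_T^A$ is valid if and only if every limit design satisfies
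\begin{equation}\label{eq:volume}
 \int_{\R^d}\int\varphi\bigl(h+A(J)v\bigr)\,Q_h(dJ)\,dh=\int_{\R^d}\varphi(h)\,dh
\end{equation}
for every $v\in\R^r$ and every Borel function $\varphi\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:volume}. Its starting point is that $A^\top JA=I_r$ gives
\begin{equation}\label{eq:shift}
 L\bigl(h-A(J)v\bigr)=L(h)\exp\bigl(-v^\top Z^A(h)-\tfrac12|v|^2\bigr).
\end{equation}
If $J$ were deterministic, the left side would have expectation one, and normality would follow. For random $J$, the likelihood is evaluated at a random parameter. Integrating over $h$ removes this difficulty, since Lebesgue measure is invariant under the shift for each value of $J$.

If $Q_h$ does not depend on $h$, then \eqref{eq:volume} holds for every $A$ by Tonelli's theorem. A stable design has this property: $Q_0$ is a point mass, and $Q_h$ is absolutely continuous with respect to $Q_0$. Hence
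\begin{equation}\label{eq:chain}
 \text{stability}\ \Longrightarrow\ J_T\text{ is ancillary}\ \Longrightarrow\ \text{every studentization is valid}.
\end{equation}

\subsection{One parameter}

For $d=1$, the second implication can be reversed.

\begin{theorem}\label{thm:scalar}
Let $d=1$. The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.1em]
\item $Z_T$ is valid.
\item $\Prob_{T,h}(|Z_T(h)|\le z)\to2\Phi(z)-1$ for every $h$ and every $z>0$.
\item $J_T$ is ancillary.
\item In every limit experiment and for every $h$, under $\Prob_h$ the variable $Z(h)$ is standard normal and independent of $J$.
\end{enumerate}
If $\limsup_T\E_{T,0}J_T^{-1/2}<\infty$, they are also equivalent to
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,start=5]
\item $\liminf_T\Prob_{T,h}(|Z_T(h)|\le z)\ge2\Phi(z)-1$ for every $h$ and every $z>0$.
\end{enumerate}
\end{theorem}

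We prove the theorem in Appendix~\ref{app:scalar}. For intuition, suppose that the standard error $\sigma=J^{-1/2}$ has density $q(h,\sigma)$ under $\Prob_h$. Then \eqref{eq:volume} reads
\[
 \int_0^\infty q(h-v\sigma,\sigma)\,d\sigma=1 .
\]
This prescribes the integrals of $q$ along lines in the $(h,\sigma)$ half-plane. Line integrals determine the Fourier transform of $q$ wherever the frequency dual to $h$ is nonzero. What remains is a function of $\sigma$ alone. Lemma~\ref{lem:slice} makes this precise without assuming a density or any moments.

The theorem lets us disprove validity without finding the law of the statistic. It is enough that changing an arm's mean by a few standard errors changes the limiting law of its count. It also shows that a valid interval is, in the limit, automatically valid conditionally on the sample size.

\begin{remark}\label{rem:pointwise}
Normality at a single parameter does not imply ancillarity. Observe $m$ variables with law $N(h/\sqrt m,1)$, and let $G$ be their sum divided by $\sqrt m$. For $j=1,2,3$, define $U_jg(x)=\E g(j^{-1/2}x+\sqrt{1-1/j}\,G')$ with $G'\sim N(0,1)$. These operators commute and are self-adjoint for the standard Gaussian measure. With $g(x)=\frac16\sin x$, put
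\[
 f_1=(U_2-U_3)g,\qquad f_2=(U_3-U_1)g,\qquad f_3=(U_1-U_2)g,
\]
and choose the final sample size $jm$ with probability $\frac13+f_j(G)$. At $h=0$, the studentized mean has density $1+\sum_jU_jf_j=1$ with respect to $N(0,1)$. Yet the probability of stopping at $m$ is $\frac13+\frac16e^{-1/2}\{\sin(h/\sqrt2)-\sin(h/\sqrt3)\}$, which depends on $h$.
\end{remark}

\section{Inference for several parameters}\label{sec:several}

With several parameters, the information about one coordinate can respond to the others. In this section we determine which responses are compatible with each kind of inference.

\subsection{Joint normality of arm means}

\begin{theorem}\label{thm:joint}
Consider a $d$-armed design and a nonempty set $I$ of arms. The vector $(Z_{k,T})_{k\in I}$ is valid if and only if
\begin{equation}\label{eq:mixed}
 \sum_{C\subseteq B}(-1)^{|B\setminus C|}\,\E_{T,h+s^C}f(\tau_{B,T})\longrightarrow0
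\end{equation}
for every nonempty $B\subseteq I$, all $h,s\in\R^d$, and every bounded continuous $f$ on $(0,\infty)^B$.
\end{theorem}

The proof is in Appendix~\ref{app:joint}. For $B=\{k\}$, the condition says that the limiting law of arm $k$'s count is free of $h_k$. It may depend on the other means in any way. For larger $B$, the condition excludes feedback in which all the means in $B$ jointly affect the counts in $B$.

For example, suppose that for each $k$ the limiting law of $(\tau_1,\ldots,\tau_k)$ is free of $h_k$. Then \eqref{eq:mixed} holds, because the difference in the largest index of $B$ already vanishes. Arms can therefore influence one another in a fixed order without destroying joint normality.

\subsection{All linear targets}

Joint normality does not imply normality of linear targets. Writing $\sigma_k=\tau_k^{-1/2}$, we have
\begin{equation}\label{eq:W}
 W(u,h)=\frac{\sum_ku_k\sigma_kZ_k(h)}{\sqrt{\sum_ku_k^2\sigma_k^2}},
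\end{equation}
and the weights in this combination are random.

\begin{theorem}\label{thm:targets}
Consider a $d$-armed design with $d\ge2$ and $N_1+\cdots+N_d=T$. The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.1em]
\item For every $h$, $\ \sup_{u\ne0}\sup_{z}|\Prob_{T,h}(W_T(u,h)\le z)-\Phi(z)|\to0$.
\item $W_T(u,\cdot)$ is valid for every fixed $u\neq0$.
\item $J_T$ is ancillary.
\end{enumerate}
\end{theorem}

Recall that $u$ is expressed in normalized coordinates. When the $m_{k,T}$ have different orders, a fixed $u$ corresponds to a combination of the arm means whose coefficients change with $T$.

The proof is in Appendix~\ref{app:targets}. We reverse the sign of $u_k$ in \eqref{eq:W} to isolate the $k$th term, and then vary the other coefficients to obtain $\E_h[Z_k(h)\mid\tau]=0$. This says that the score of the allocation vanishes at every $h$.

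\begin{remark}
For two arms with $N_1+N_2=T$ and $m_{1,T}=m_{2,T}=T$, validity of the two individual means already implies (iii). Indeed, Theorem~\ref{thm:joint} makes the law of $\tau_1$ free of $h_1$ and the law of $\tau_2=1-\tau_1$ free of $h_2$.
\end{remark}

Theorem~\ref{thm:targets} does not extend to general regressors. The next example shows that ancillarity cannot replace \eqref{eq:volume} for linear bandits.

\begin{example}\label{ex:linear}
Let $d=3$, $T=3m$, $\theta_T=0$ and $M_T=\sqrt m\,I_3$, with Gaussian noise. Play the first basis vector $m$ times, and draw an independent uniform angle $\Theta$. Set
\[
 V=2I_2+\begin{pmatrix}\cos\Theta&\sin\Theta\\ \sin\Theta&-\cos\Theta\end{pmatrix}
\]
if the first sample mean is positive, and $V=(2+\cos\Theta)I_2$ otherwise. Then play each column of $V^{-1/2}$, placed in the last two coordinates, $m$ times. All actions lie in the unit ball, and $J_T=\diag(1,V^{-1})$. The matrix $V$ is scalar with probability $\Phi(-h_1)$, so $J_T$ is not ancillary.

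Given the first stage and $V$, the second stage is nonadaptive. Hence $Z_T(h)\sim N(0,I_3)$ exactly. For $u=(u_1,u')$, the variable $\zeta^2=u'^\top Vu'$ has the law of $|u'|^2(2+\cos\Theta)$ in both branches, so it is independent of the first stage. Consequently,
\[
 W_T(u,h)=\frac{u_1G_1+\zeta G_2}{\sqrt{u_1^2+\zeta^2}}
\]
in distribution, with $G_1,G_2\sim N(0,1)$ and $G_1,G_2,\zeta$ independent. Every Wald statistic is therefore exactly standard normal at every parameter.
\end{example}

\subsection{A single target}

Often the design responds only to the quantity being estimated. The criterion then concerns a single real variable.

\begin{theorem}\label{thm:single}
In the regression model of Section~\ref{sec:model}, fix $u\ne0$. Suppose that in every limit design, $Q_h$ depends on $h$ only through $u^\top h$. Then $W_T(u,\cdot)$ is valid if and only if the standard error $(u^\top J_T^{-1}u)^{1/2}$ is ancillary.
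\end{theorem}

The proof is in Appendix~\ref{app:single}. As an application, take two Gaussian arms of unit variance, with $N_1+N_2=T$ and $M_T=\sqrt T\,I_2$. Suppose that adding a constant to all rewards leaves the actions unchanged. The hypothesis then holds for $u=(1,-1)$, and
\[
 u^\top J_T^{-1}u=\frac{4}{1-(N_1-N_2)^2/T^2}.
\]
Thus the usual statistic for the treatment effect is valid if and only if $|N_1-N_2|/T$ is ancillary. The data may determine which arm is favored, but the law of the size of the imbalance must be free of the local effect. For instance, explore-then-commit with a balanced exploration phase of length proportional to $T$ is valid for the difference of the means. By Theorem~\ref{thm:joint}, it is valid for neither mean separately at a tie.

\section{Comparison with stability}\label{sec:stability}

\subsection{Upper confidence bound policies}

Consider a fixed number $K\geq2$ of arms with rewards $N(\mu_k,1)$, where the means may depend on $T$. The policy pulls each arm once and then pulls an arm with the largest index
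\begin{equation}\label{eq:index}
 \bar X_{k,n}+\frac{g_T(n)}{\sqrt n}.
\end{equation}
Here $n$ is the current count of arm $k$ and $\bar X_{k,n}$ is its sample mean. We assume that $g_T$ is nonnegative and nonincreasing and that, for a fixed $c\in(0,1)$,
\begin{equation}\label{eq:optimism}
 g_T(n)^2\ge c\log(T/n)\qquad\text{for }n\le cT.
\end{equation}
This includes fixed-horizon UCB \citep{auer}, with $g_T(n)^2=2\log T$, and MOSS \citep{moss}, with $g_T(n)^2=\max\{0,\log(T/(Kn))\}$.

\begin{theorem}\label{thm:ucb}
Fix an arm $a$ and a sequence $m_T\to\infty$. Consider the model with $d=1$ for this arm, so that $J_T=N_a/m_T$, and assume \eqref{eq:tight}. Under \eqref{eq:index}--\eqref{eq:optimism}, the studentized mean of arm $a$ is valid if and only if its count is stable.
\end{theorem}

The proof is in Appendix~\ref{app:ucb}. We run the policy twice with independent noise, raising $\mu_a$ by $h/\sqrt{m_T}$ in the second run. A pathwise comparison shows that for large $h$, the second count is unlikely to fall appreciably below the first. If the statistic is valid, Theorem~\ref{thm:scalar} gives the two normalized counts the same limiting law. Independent variables with the same law can be almost surely ordered only if that law is degenerate.

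The common variance matters here. In the unstable instances of \citep{fan}, the ratio of the two reward variances diverges.

\subsection{Separating the conditions}

For general policies, the conditions are different. In each of the following examples, the rewards are $N(h_k/\sqrt T,1)$, we take $m_{k,T}=T$, and $T$ is a multiple of six.

\begin{example}[Valid means without joint validity]
Pull arms 1 and 2 a total of $T/6$ times each. Give arm 1 another $T/6$ pulls if the pilot mean of arm 2 is positive, and do the same for arm 2 if the pilot mean of arm 1 is positive. Arm 3 receives the rest. Each count is independent of its own arm's rewards, so each studentized mean is exactly standard normal. However,
\[
 \Prob_{T,h}(\tau_{1,T}=\tau_{2,T}=1/3)=\Phi(h_1/\sqrt6)\,\Phi(h_2/\sqrt6)
\]
violates \eqref{eq:mixed} for $B=\{1,2\}$.
\end{example}

\begin{example}[Joint validity without valid linear targets]
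Pull arm 1 a total of $T/3$ times. Depending on the sign of its sample mean, set $(N_2,N_3)$ equal to $(T/6,T/2)$ or $(T/2,T/6)$. Conditioning on the arm-1 rewards shows that $Z_T(h)\sim N(0,I_3)$. The allocation is not ancillary, so by Theorem~\ref{thm:targets} some fixed linear target is invalid.
\end{example}

\begin{example}[Valid linear targets without stability]
With two arms, pull each once and then follow the larger sample mean until one arm has $2T/3$ pulls. Give the remaining pulls to the other arm. Use the same noise sequences for all $T$ and $h$, and let $\ell_k$ be the infimum of the running averages of the noise of arm $k$. Almost surely, both infima are negative and attained, and they are distinct. Suppose $\ell_1>\ell_2$ and $\ell_2$ is attained at count $n_*$. For large $T$, arm 2 then has at most $n_*$ pulls when arm 1 reaches the cap. By symmetry, $(\tau_{1,T},\tau_{2,T})$ converges to $(2/3,1/3)$ or $(1/3,2/3)$ with equal probability, whatever the value of $h$. This design is unstable but ancillary, so every studentization is valid.
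\end{example}

Table~\ref{tab:summary} collects the conditions for bandit data.

\begin{table}[ht]
\centering
\caption{Necessary and sufficient conditions for validity under \eqref{eq:tight}.}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Statistic & Policies & Condition\\
\midrule
One arm mean & all & law of its count is free of its own mean\\
Vector of arm means & all & mixed differences \eqref{eq:mixed} vanish\\
All linear targets & fixed budget & allocation is ancillary\\
Two-arm difference & shift-invariant, Gaussian & $|N_1-N_2|/T$ is ancillary\\
One arm mean & UCB-type, Gaussian & its count is stable\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

Whether least squares has its usual Gaussian limit is determined by how the law of the Gram matrix varies with the parameter. Randomness of the Gram matrix is harmless by itself. For one parameter, and for all linear targets of a fixed-budget bandit, no local dependence on the parameter is allowed. For other statistics, some dependence is allowed, and \eqref{eq:volume} describes it exactly.

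The characterization assumes a fixed dimension and the order-of-magnitude condition \eqref{eq:tight}. It does not cover designs whose information is spread over several orders of magnitude. It also concerns validity under all local alternatives and at all confidence levels. Remark~\ref{rem:pointwise} shows that the first requirement cannot be dropped, and we have not characterized coverage at a single level.

Our proof of Theorem~\ref{thm:targets} uses the fixed budget to recover the counts from their ratios. We do not know whether the theorem holds under \eqref{eq:tight} alone when the total sample size is random. A quantitative version of Lemma~\ref{lem:slice} would also be useful, since it could turn the measured sensitivity of a design into a lower bound on its coverage error.

\appendix

\section{Proofs for Section~\ref{sec:criterion}: The volume criterion}

\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

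\begin{proof}
Fix $h$ and put $\eta_t=w_t^\top h$. Then $|\eta_t|\le|h|\delta_T$ and $\sum_t\eta_t^2=h^\top J_Th$. Jensen's inequality gives $\E[e^{\lambda\eps_t}\mid\cF_{t-1}]\ge1$. For $|\lambda|\le\kappa/2$, the tilted law therefore has third absolute moment bounded in terms of $\kappa$, and so $|\psi_t'''(\lambda)|\le C_\kappa$. Since $\psi_t(0)=\psi_t'(0)=0$ and $\psi_t''(0)=1$, for large $T$ the solution in \eqref{eq:tilt} exists and satisfies
\[
 \lambda_t=\eta_t+O(\eta_t^2),\qquad \psi_t(\lambda_t)=\tfrac12\eta_t^2+O(|\eta_t|^3),\qquad \psi_t''(\lambda_t)\le2,
\]
with deterministic constants. Thus
\[
 \log\frac{d\Prob_{T,h}}{d\Prob_{T,0}}=h^\top S_T-\tfrac12h^\top J_Th+r_T,\qquad
 r_T=\sum_t(\lambda_t-\eta_t)\eps_t+O(\delta_T\tr J_T).
\]

Let $g\in\{0,h\}$. Under $\Prob_{T,g}$, the variables $\eps_t-w_t^\top g$ are martingale differences with conditional variance at most two. For a martingale $Y$ started at zero, stopping and Chebyshev's inequality give $\Prob(|Y_T|>x)\le y/x^2+\Prob(\langle Y\rangle_T>y)$. Each coordinate of $S_T-J_Tg$ has predictable variation at most $2\tr J_T$. The sum $\sum_t(\lambda_t-\eta_t)(\eps_t-w_t^\top g)$ has predictable variation $O(\delta_T^2\tr J_T)$, while $\sum_t(\lambda_t-\eta_t)w_t^\top g=O(\delta_T\tr J_T)$. By \eqref{eq:tight}, under both laws, $(S_T,J_T)$ is asymptotically tight in $\R^d\times\PD$ and $r_T\to0$ in probability.

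Choose a further subsequence along which the law of $(S_T,J_T)$ under $\Prob_{T,0}$ converges to some $\Prob_0$. This choice does not involve $h$. For a continuous, compactly supported $f\ge0$ and $\gamma>0$,
\[
 \E_{T,h}\bigl[f(S_T,J_T);|r_T|\le\gamma\bigr]
 =\E_{T,0}\bigl[f(S_T,J_T)e^{h^\top S_T-h^\top J_Th/2}e^{r_T};|r_T|\le\gamma\bigr].
\]
Letting $T\to\infty$ and then $\gamma\downarrow0$ gives $\E_{T,h}f(S_T,J_T)\to\E_0[f(S,J)L(h)]$. Tightness under $\Prob_{T,h}$ shows that the limit is a probability law and that the convergence is weak.
\end{proof}

We use two consequences repeatedly. First, by the continuous mapping theorem and the subsequence principle, $Z_T^A$ is valid if and only if $Z^A(h)\sim N(0,I_r)$ under $\Prob_h$ for every $h$ in every limit experiment. Ancillarity and \eqref{eq:mixed} are likewise equivalent to the corresponding exact identities in every limit experiment.

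Second, in a quadratic experiment $L(h)$ is pointwise continuous in $h$ and has mean one. By Scheff\'e's lemma, it is continuous in $L^1(\Prob_0)$. Hence $Q_h$ is continuous in total variation, and the law of $Z^A(h)$ under $\Prob_h$ is weakly continuous in $h$.

\subsection{Proof of Theorem~\ref{thm:volume}}\label{app:volume}

\begin{lemma}\label{lem:identity}
In any quadratic experiment, for every studentization $A$, every $v\in\R^r$ and every Borel $\varphi\ge0$,
\begin{equation}\label{eq:identity}
 \int\varphi(h)\,\E_h\bigl[e^{-v^\top Z^A(h)-|v|^2/2}\bigr]\,dh=\int\E_h\bigl[\varphi(h+A(J)v)\bigr]\,dh .
\end{equation}
\end{lemma}
\begin{proof}
Expanding \eqref{eq:L} gives \eqref{eq:shift}. By Tonelli's theorem, the left side of \eqref{eq:identity} is
\[
 \E_0\int\varphi(h)L(h-A(J)v)\,dh=\E_0\int\varphi(h+A(J)v)L(h)\,dh ,
\]
where we changed variables for fixed $(S,J)$. A second application of Tonelli's theorem gives the right side.
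\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Fix a limit experiment. If $Z^A(h)$ is standard normal for every $h$, the expectation on the left of \eqref{eq:identity} equals one, which gives \eqref{eq:volume}.

Conversely, \eqref{eq:volume} and \eqref{eq:identity} imply that, for each $v$, $\E_he^{-v^\top Z^A(h)}=e^{|v|^2/2}$ for almost every $h$. Outside one null set of $h$, this holds for all rational $v$. By convexity the moment generating function is then finite everywhere, and by continuity it is that of $N(0,I_r)$. Weak continuity in $h$ removes the null set.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

We first record the classical consequence of ancillarity.

\begin{lemma}\label{lem:conditional}
If $Q_h$ does not depend on $h$ in a quadratic experiment, then under each $\Prob_h$ the conditional law of $S-Jh$ given $J$ is $N(0,J)$.
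\end{lemma}
\begin{proof}
We have $d\Prob_{h+s}/d\Prob_h=\exp\{s^\top(S-Jh)-s^\top Js/2\}$. Its conditional expectation given $J$ is $dQ_{h+s}/dQ_h=1$. Almost surely this holds for all rational $s$, which identifies the conditional moment generating function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Lemma~\ref{lem:conditional} gives (iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(i)$\Rightarrow$(ii)$\Rightarrow$(v) are immediate. For the remaining implications, fix a limit experiment and write $\sigma=J^{-1/2}$ and $G\sim N(0,1)$.

\emph{(ii) implies (iii).} Under each $\Prob_h$, the variable $|Z(h)|$ has the law of $|G|$. Hence $\E_h\cosh(vZ(h))=e^{v^2/2}$. Averaging \eqref{eq:identity} over $v$ and $-v$ gives the hypothesis of Lemma~\ref{lem:slice} with $p=1$. That lemma shows that the law of $\sigma$ is free of $h$.

\emph{(v) implies (iii) under the moment condition.} By the preceding step, it suffices to show that $|Z(h)|$ has the law of $|G|$ for every $h$. The portmanteau theorem gives $\E_0\sigma<\infty$, and shows that $|Z(h)|$ is stochastically at most $|G|$ under $\Prob_h$. In particular, $\E_hZ(h)^2\le1$. For $R>0$, put
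\[
 \varphi_R(h)=\max\{1-|h|/R,0\},\qquad I_R=\int\varphi_R(h)\{1-Z(h)^2\}L(h)\,dh .
\]
Since $\sigma^2L''(h)=\{Z(h)^2-1\}L(h)$, two integrations by parts give
\[
 I_R=\frac{\sigma^2}{R}\{2-L(R)-L(-R)\}\le\frac{2\sigma^2}{R}.
\]
When $\sigma>R$ we use a different bound. The integrand is positive only if $|h|<R$ and $|Z(h)|<1$. Since $Z(h)=Z(0)-h/\sigma$, we then have $|Z(0)|\le2$ and $L(h)=e^{\{Z(0)^2-Z(h)^2\}/2}\le e^2$. Thus $I_R\le e^2R$. Combining the two cases and using Fubini's theorem,
\[
 0\le\int\varphi_R(h)\{1-\E_hZ(h)^2\}\,dh=\E_0I_R\le e^2\,\E_0\min\{\sigma^2/R,R\}.
\]
The minimum is at most $\sigma$ and tends to zero as $R\to\infty$, so the right side tends to zero. By monotone convergence, $\E_hZ(h)^2=1$ for almost every $h$. Together with stochastic domination, this forces $|Z(h)|$ to have the law of $|G|$ for almost every $h$. Weak continuity extends this to every $h$.
\end{proof}

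\section{Proofs for Section~\ref{sec:several}: Several parameters}

\subsection{Proof of Theorem~\ref{thm:joint}}\label{app:joint}

\begin{proof}
Fix a limit experiment and $h\in\R^d$, and abbreviate $Z_k=Z_k(h)$. Since $J$ is diagonal,
\begin{equation}\label{eq:factor}
 \frac{d\Prob_{h+s^C}}{d\Prob_h}=\prod_{k\in C}L_k(s_k),\qquad L_k(x)=\exp\bigl(x\sqrt{\tau_k}\,Z_k-\tfrac12x^2\tau_k\bigr).
\end{equation}

\emph{Necessity.} Let $B\subseteq I$ be nonempty. By \eqref{eq:factor}, the laws of $((\sqrt{\tau_k}Z_k)_{k\in B},\diag(\tau_B))$ under $\Prob_{h+s^B}$ form a quadratic experiment with parameter $(s_k)_{k\in B}$. Its standardized error is $(Z_k(h+s^B))_{k\in B}$, which is standard normal by validity. Lemma~\ref{lem:identity} therefore verifies the hypothesis of Lemma~\ref{lem:slice} for $\sigma=(\tau_k^{-1/2})_{k\in B}$. The conclusion of that lemma is the limiting form of \eqref{eq:mixed}.

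\emph{Sufficiency.} By \eqref{eq:factor}, the limiting form of \eqref{eq:mixed} is
\[
 \E_h\Bigl[f(\tau_B)\prod_{k\in B}\{L_k(s_k)-1\}\Bigr]=0 .
\]
Fix a regular conditional law of $(Z_k)_{k\in B}$ given $\tau_B$. Almost surely, for all rational $s$, the conditional mean of $\prod_{k\in B}L_k(s_k)$ is finite and that of $\prod_{k\in B}\{L_k(s_k)-1\}$ is zero. The first fact and convexity show that the conditional moment generating function is finite everywhere. Hence
\[
 z\longmapsto\E_h\Bigl[\prod_{k\in B}\bigl(e^{z_kZ_k-z_k^2/2}-1\bigr)\Bigm|\tau_B\Bigr]
\]
is entire on $\mathbb C^B$. By the second fact, it vanishes at the points $z_k=s_k\sqrt{\tau_k}$, which are dense in $\R^B$. It therefore vanishes identically. Take $z=iv$ with $v$ real. The product is now bounded, so its unconditional mean is zero. Expanding over subsets gives
\[
 \E_h\prod_{k\in I}e^{iv_kZ_k+v_k^2/2}
 =\sum_{B\subseteq I}\E_h\prod_{k\in B}\bigl(e^{iv_kZ_k+v_k^2/2}-1\bigr)=1 ,
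\]
since only the empty set contributes. Thus $(Z_k)_{k\in I}$ is standard normal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:targets}}\label{app:targets}

\begin{proof}
Clearly (i) implies (ii).

\emph{(iii) implies (i).} Fix $h$ and any deterministic sequence $u_T\ne0$. We may take $|u_T|=1$. Every subsequence has a further one along which $u_T\to u$ and Proposition~\ref{prop:limit} applies. Along it, $W_T(u_T,h)\dto W(u,h)$, which is standard normal by Lemma~\ref{lem:conditional}. Since $\Phi$ is continuous, the distribution functions converge uniformly. The sequence $u_T$ was arbitrary, so (i) follows.

\emph{(ii) implies (iii).} Fix a limit experiment. Since $\tau_{k,T}\le T/m_{k,T}$, condition \eqref{eq:tight} implies $m_{k,T}=O(T)$. Passing to a further subsequence, we may assume $m_{k,T}/T\to c_k\in[0,\infty)$. The budget constraint gives
\begin{equation}\label{eq:budget}
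 \sum_kc_k\tau_k=1\qquad\text{almost surely}.
\end{equation}

Fix $h$ and $k$, write $Z_k=Z_k(h)$, and let $\rho=(\tau_k/\tau_j)_{j\ne k}$. Taking $u$ to be the $k$th basis vector shows that $Z_k$ is standard normal and hence integrable. Now let $q\in[0,\infty)^{d-1}$ and $\lambda>0$. In \eqref{eq:W}, take $u_j=\sqrt{q_j}$ for $j\ne k$ and $u_k=\pm\sqrt\lambda$. Both statistics have mean zero. Subtracting them yields
\[
 \E_h\bigl[Z_k\,(\lambda+q^\top\rho)^{-1/2}\bigr]=0 .
\]
Using $x^{-1/2}=\pi^{-1/2}\int_0^\infty y^{-1/2}e^{-xy}\,dy$ and Fubini's theorem, we obtain
\[
 \int_0^\infty e^{-\lambda y}\,y^{-1/2}\,\E_h\bigl[Z_ke^{-yq^\top\rho}\bigr]\,dy=0\qquad\text{for all }\lambda>0 .
\]
The expectation is bounded and continuous in $y$. By uniqueness of Laplace transforms, it vanishes for all $y>0$. Taking $y=1$, the finite signed measure $\E_h[Z_k;\rho\in\cdot\,]$ has zero Laplace transform, so $\E_h[Z_k\mid\rho]=0$. By \eqref{eq:budget}, $1/\tau_k=c_k+\sum_{j\ne k}c_j/\rho_j$, so $\rho$ determines $\tau$. Therefore $\E_h[Z_k\mid\tau]=0$.

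Let $f$ be continuous with compact support in $(0,\infty)^d$. Since $\E_0L(g)=1$ for all $g$, we have $\E_0[|f(\tau)|e^{g^\top S}]<\infty$ for all $g$. We may thus differentiate under the expectation:
\[
 \frac{\partial}{\partial h_k}\E_hf(\tau)=\E_h\bigl[f(\tau)\sqrt{\tau_k}\,Z_k(h)\bigr]=0 .
\]
This holds for all $h$ and $k$, so $Q_h$ is constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

\begin{proof}
We may take $|u|=1$. Put $\sigma=(u^\top J^{-1}u)^{1/2}$ and $A(J)=J^{-1}u/\sigma$. Since $u^\top A(J)=\sigma$, the vector $A(J)-\sigma u$ is orthogonal to $u$. For $\varphi\ge0$, define $\bar\varphi(s)=\int_{u^\perp}\varphi(su+y)\,dy$. By assumption, $Q_{su+y}=Q_{su}$ for $y\in u^\perp$. Integrating over $y$ first gives
\[
 \int_{\R^d}\int\varphi(h+vA(J))\,Q_h(dJ)\,dh=\int_\R\int\bar\varphi(s+v\sigma)\,Q_{su}(dJ)\,ds .
\]
Every nonnegative Borel function on $\R$ arises as some $\bar\varphi$, and $\int\varphi=\int\bar\varphi$. If the statistic is valid, Theorem~\ref{thm:volume} and Lemma~\ref{lem:slice} with $p=1$ show that the law of $\sigma$ is free of $s$. Conversely, if this law is free of $s$, the right side equals $\int\bar\varphi$ by Tonelli's theorem, and Theorem~\ref{thm:volume} gives validity.
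\end{proof}

\section{Proofs for Section~\ref{sec:stability}: Comparison with stability}\label{app:ucb}

Write $m=m_T$ and $b(n)=g_T(n)/\sqrt n$. Since $N_a\le T$, condition \eqref{eq:tight} gives $m\le C_0T$ for some $C_0$ and all large $T$. Generate each arm's rewards in advance, and let $\bar\eps_{k,j}$ be the average of the first $j$ noise variables of arm $k$. The running minimum of its index is $\mu_k+R_k(n)$, where
\[
 R_k(n)=\min_{1\le j\le n}\{\bar\eps_{k,j}+b(j)\}.
\]

\subsection{The running minimum of an index}

\begin{lemma}\label{lem:running}
For every fixed $\gamma>0$ and every arm $k$,
\[
 D_k:=\sqrt m\max_{\gamma m\le n\le T}|R_k(n)-b(n)|=\Op(1),
\]
where an empty maximum is zero.
\end{lemma}
\begin{proof}
Take $0<\delta\le\min\{\gamma/4,c/C_0\}$ and put $n_i=2^{-i}\delta m$ for $i\ge0$. Suppose $\bar\eps_{k,j}<-b(j)/2$ for some $j\in(n_i/2,n_i]$. By \eqref{eq:optimism}, the partial sum $j\bar\eps_{k,j}$ is then below $-\sqrt{cn_i\log(T/n_i)/8}$. The Gaussian maximal inequality bounds the probability of this event by $(n_i/T)^{c/16}$. Summing over $i$,
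\[
 \Prob\{\bar\eps_{k,j}<-b(j)/2\text{ for some }j\le\delta m\}\le\frac{(C_0\delta)^{c/16}}{1-2^{-c/16}} .
\]

Work outside this event and let $n\ge\gamma m$. For $j\le\delta m$ we have $n\ge4j$. Monotonicity of $g_T$ then gives $\bar\eps_{k,j}+b(j)\ge b(j)/2\ge b(n)$. For $\delta m<j\le n$ we have $b(j)\ge b(n)$. Since also $R_k(n)\le\bar\eps_{k,n}+b(n)$, it follows that
\[
 |R_k(n)-b(n)|\le\sup_{j>\delta m}|\bar\eps_{k,j}| .
\]
By Doob's inequality for the reverse martingale $\bar\eps_{k,j}$, the right side has second moment at most $4/(\delta m)$. Since $\delta$ can be arbitrarily small, $D_k=\Op(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ucb}}

\begin{proof}
Stability implies validity by \eqref{eq:chain}. Conversely, suppose the statistic is valid. Then $N_a/m$ is ancillary by Theorem~\ref{thm:scalar}.

We first note that in any run, for arms $k\ne l$ with $N_k\ge2$,
\begin{equation}\label{eq:lastpull}
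 \mu_k+R_k(N_k-1)\ge\mu_l+R_l(N_l).
\end{equation}
Indeed, for each $1\le j\le N_k-1$, arm $k$ was selected at count $j$. Its index was then at least that of arm $l$, whose count was at most $N_l$.

Fix $\gamma>0$ and $h>0$, and take $T$ large enough that $\gamma m\ge1$. Run the policy under $\Prob_{T,0}$, and independently under $\Prob_{T,h}$, marking the second run with primes. Suppose $N_a-N_a'>2K\gamma m$. Both runs have $T$ pulls, so some arm $l\ne a$ has $N_l'-N_l>2\gamma m$. Put $n=N_a-1$ and $n'=N_l'-1$. Both are at least $\gamma m$, and $n\ge N_a'$ and $n'\ge N_l$. By \eqref{eq:lastpull} and monotonicity of running minima,
\[
 \mu_a+R_a(n)\ge\mu_l+R_l(n'),\qquad
 \mu_l+R_l'(n')\ge\mu_a+\frac h{\sqrt m}+R_a'(n).
\]
Adding these inequalities cancels the means and gives
\[
 h\le\sqrt m\,\{R_a(n)-R_a'(n)+R_l'(n')-R_l(n')\}\le\sum_{k=1}^K(D_k+D_k').
\]
The law of the last sum does not depend on $h$. Lemma~\ref{lem:running} therefore yields
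\begin{equation}\label{eq:order}
 \lim_{h\to\infty}\limsup_T\Prob(N_a-N_a'>2K\gamma m)=0 .
\end{equation}

Let $Q$ be any subsequential limit law of $N_a/m$ under $\Prob_{T,0}$. By ancillarity and independence, $(N_a/m,N_a'/m)\dto Q\otimes Q$ along that subsequence, for every $h$. The portmanteau theorem and \eqref{eq:order} give $(Q\otimes Q)\{(x,y):x-y>2K\gamma\}=0$ for all $\gamma>0$. Hence $Q$ is a point mass. Since every subsequential limit is a point mass, $N_a/m$ minus its median tends to zero in probability. This is stability.
\end{proof}

\section{A Fourier slice lemma}

The following lemma is the inversion step in Theorems~\ref{thm:scalar}, \ref{thm:joint} and~\ref{thm:single}. Its proof uses none of the earlier results.

\begin{lemma}\label{lem:slice}
Let $(\nu_h)_{h\in\R^p}$ be probability measures on $(0,\infty)^p$, continuous in $h$ in total variation. Suppose that for every $v\in\R^p$ and every Borel $\varphi\ge0$,
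\begin{equation}\label{eq:sym}
 \int\!\!\int\frac{\varphi(h+v\circ\sigma)+\varphi(h-v\circ\sigma)}2\,\nu_h(d\sigma)\,dh=\int\varphi(h)\,dh .
\end{equation}
Then, for all $h,s\in\R^p$,
\begin{equation}\label{eq:slice}
 \sum_{C\subseteq\{1,\ldots,p\}}(-1)^{p-|C|}\,\nu_{h+s^C}=0 .
\end{equation}
In particular, if $p=1$, then $\nu_h$ does not depend on $h$.
\end{lemma}

\begin{proof}
We use the convention $\hat\phi(\xi)=\int e^{-i\xi^\top x}\phi(x)\,dx$. Fix a smooth function $f$ with compact support in $(0,\infty)^p$, extended by zero, and set $F(h)=\int f\,d\nu_h$. The function $F$ is bounded and continuous.

\emph{Step 1: test functions without frequency zero.} Let $\phi_1,\ldots,\phi_p$ be Schwartz functions on $\R$ whose Fourier transforms have compact support in $\R\setminus\{0\}$. Write $\phi(h)=\prod_k\phi_k(h_k)$ and define
\[
 \Psi(\xi,\zeta)=\hat\phi(\xi)\,f\bigl(|\zeta_1/\xi_1|,\ldots,|\zeta_p/\xi_p|\bigr),
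\]
with $\Psi=0$ if some $\xi_k=0$. On the support of $\Psi$, all coordinates are bounded and bounded away from zero. Hence $\Psi$ is smooth and compactly supported, and it is the Fourier transform of a Schwartz function $\Gamma(h,v)$ on $\R^{2p}$. Moreover, $\iint\Gamma=\Psi(0,0)=0$.

For fixed $\sigma$, the function $h\mapsto\int\Gamma(h\pm v\circ\sigma,v)\,dv$ is continuous and integrable. Its Fourier transform is $\Psi(\xi,\mp\sigma\circ\xi)=\hat\phi(\xi)f(\sigma)$. Therefore
\begin{equation}\label{eq:back}
 \int\Gamma(h\pm v\circ\sigma,v)\,dv=\phi(h)f(\sigma)\qquad\text{for all }h,\sigma .
\end{equation}
Applying \eqref{eq:sym} to $|\Gamma(\cdot,v)|$ and integrating over $v$ shows that
\[
 \sum_{\pm}\int\!\!\int\!\!\int|\Gamma(h\pm v\circ\sigma,v)|\,\nu_h(d\sigma)\,dh\,dv=2\|\Gamma\|_1<\infty .
\]
By linearity, \eqref{eq:sym} also holds for integrable complex $\varphi$. Apply it to $\Gamma(\cdot,v)$, integrate over $v$, and use Fubini's theorem and \eqref{eq:back}. This gives
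\begin{equation}\label{eq:annihilate}
 \int F(h)\prod_{k=1}^p\phi_k(h_k)\,dh=0 .
\end{equation}

\emph{Step 2: all test functions with integral zero.} The functions allowed in Step 1 are dense in $L^1_0=\{\chi\in L^1(\R):\int\chi=0\}$. We recall the argument. Schwartz functions $\chi\in L_0^1$ with compactly supported Fourier transform are dense in $L_0^1$, so it suffices to approximate such a $\chi$. Choose a Schwartz function $\omega$ with $\hat\omega=1$ near zero, and put $\omega_R(x)=\omega(x/R)/R$. Then $\chi-\chi*\omega_R$ is allowed in Step 1. Since $\int\chi=0$,
\[
 \|\chi*\omega_R\|_1\le\int|\chi(y)|\,\|\omega(\cdot-y/R)-\omega\|_1\,dy\longrightarrow0\qquad\text{as }R\to\infty .
\]
Because $F$ is bounded, \eqref{eq:annihilate} extends to all $\phi_1,\ldots,\phi_p\in L_0^1$.

\emph{Step 3: mixed differences.} Fix $h$ and $s$. Let $\phi_k$ be the uniform density on an interval of length $\delta$ centered at $h_k+s_k$, minus the one centered at $h_k$. Letting $\delta\downarrow0$ in \eqref{eq:annihilate} and using continuity of $F$ gives $\sum_C(-1)^{p-|C|}F(h+s^C)=0$. The finite signed measure in \eqref{eq:slice} therefore integrates every smooth compactly supported $f$ to zero, so it vanishes.
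\end{proof}

\end{document}
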